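# Optimal Error Exponents for Simple Regret in Kernel Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contextual bandit learner explores for $T$ steps and must then choose an $\epsilon$-optimal arm at whatever context it meets. Deshmukh et al. (2018) bound the failure probability with an exponent of order at most $\lambda_x/H_\epsilon$. Here $\lambda_x$ bounds the eigenvalues of a finite-rank context covariance from below, and $H_\epsilon$ is a hardness quantity known to the learner. We replace this exponent by a quantity $\Gamma$ that measures how well the arriving contexts can be divided among the arms. Up to an absolute constant, $\Gamma$ is never smaller than their exponent, and with $A$ arms it can be larger by a factor of order $A$. Our bound $e^{-T\Gamma/1000}$ holds at all contexts simultaneously, for every continuous kernel, and for dependent contexts of unknown law, including periodic ones. The algorithm certifies its answer. For certifying algorithms we prove an instance-wise lower bound that matches up to absolute constants in the exponent and in the norm bound. When $\Gamma$ is unknown and the signal-to-noise ratio is bounded, we lose only a factor $O(\ln A)$, whatever the kernel.

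## 1 Introduction

In a multi-armed bandit, a learner repeatedly picks one of $A$ arms and sees a noisy reward for that arm alone. In a contextual bandit, the mean rewards depend on a context revealed before each choice, so the object to be learned is a policy. When the first $T$ steps serve only for training, the natural loss is the simple regret of the policy used afterwards. We call $c$ an *error exponent* if this regret reaches $\epsilon$ with probability at most $e^{-cT+o(T)}$.

Without contexts, the exponent is well understood. Let $H$ be the sum of the inverse squared gaps. An exponent of order $1/H$ is attainable when $H$ is known (Audibert et al., 2010; Gabillon et al., 2012). When $H$ is unknown, losing a factor $\ln A$ is sufficient (Audibert et al., 2010; Karnin et al., 2013) and necessary (Carpentier and Locatelli, 2016).

Deshmukh et al. (2018) posed the contextual problem for rewards in a reproducing kernel Hilbert space (RKHS) and proposed the Contextual-Gap algorithm. Their main result, Theorem 5.3, assumes finite-dimensional features and charges each arm for its worst context. Guan and Jiang (2018) treat uniform sampling in a nonparametric model.

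Most later work studies regret averaged over i.i.d. contexts (Zanette et al., 2021; Li et al., 2022; Krishnamurthy et al., 2023; Brunskill et al., 2026; Shahverdikondori et al., 2026). Such a bound does not control the regret at each context. The closest of these results is the instance-dependent bound of Li et al. (2022). It assumes an offline sample of contexts and multiplies the leading term by the number of elimination phases. In contextual ranking and selection, large deviation rates are known for given sampling proportions over finitely many contexts that the experimenter chooses (Gao et al., 2019; Cakmak et al., 2022). Finally, Balagopalan et al. (2026) give a general method for handling unknown hardness, which divides $T$ by a factor of order $\ln T$ in the error bound.

Our results are as follows.

1. We attain an exponent of order $\Gamma$ for every continuous kernel, under a coverage condition on windows of contexts. No dimension factor or number of phases divides the exponent (Theorem 5.3).
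2. We remove the need to know $\Gamma$, at a cost that does not depend on the kernel, $\epsilon$ or $T$ (Theorem 5.4).
3. We prove corresponding lower bounds (Theorem 5.5).
4. We compare $\Gamma$ with the earlier exponent and give explicit bounds for finite context sets and Hölder kernels (Proposition 6.1).

Section 2 explains what these results are meant to address, and Section 3 fixes the model. The algorithms are in Section 4, their guarantees in Section 5, and examples in Section 6. Section 7 concludes, and the appendices contain all proofs.

## 2 Motivation

Deshmukh et al. (2018) consider a satellite that uses its telemetry to select the least noisy of several magnetometers. Three features of such a problem lie outside their theorem. The Gaussian kernel used in their experiments has infinite rank on a continuum of contexts. Telemetry along an orbit can be nearly periodic, so that the next context is almost determined by the past. And the hardness is unknown before exploration starts.

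There is also the question of which hardness is the right one. The quantity $H_\epsilon$ first takes the worst context for each arm and then sums over arms. This is wasteful if different arms are hard at unrelated contexts, since those arms do not compete for observations.

Exchanging the sum and the maximum is too optimistic. Take the linear kernel on the unit circle, with reward vectors at the vertices of a regular $A$-gon. For small $\epsilon$, at most two arms are nearly optimal at any context. Yet every arm ties for best somewhere, so all $A$ arms must be estimated to accuracy $\epsilon$. The right quantity has to account for how the kernel shares information between contexts.

## 3 Formal Setting

Let $\mathcal X\subset\mathbb R^d$ be compact, and let $k$ be a continuous kernel on $\mathcal X$ with $k(x,x)\le1$. Its RKHS $\mathcal H$ is separable, and the feature map $\phi(x)=k(\cdot,x)$ is continuous. An *instance* is a tuple $f=(f_1,\dots,f_A)$ with $A\ge2$ and $\|f_a\|_{\mathcal H}\le B$.

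At time $t\le T$ the learner sees $x_t$, pulls $a_t$, and receives $r_t=f_{a_t}(x_t)+\zeta_t$. Let $\mathcal F_t$ be the history through time $t$. Given $\mathcal F_{t-1}$, $x_t$ and $a_t$, the noise $\zeta_t$ is centered and $\rho$-sub-Gaussian.

Fix an integer window length $\tau\ge1$, and put

$$\mu_t=\frac1\tau\sum_{s=t}^{t+\tau-1}\mathbb P(x_s\in\cdot\mid\mathcal F_{t-1}),\qquad \ell(u)=\min\Big\{\frac{u^2}{\rho^2},\frac1\tau\Big\}.$$

For i.i.d. contexts, $\mu_t$ is their common law. For a deterministic sequence of period $\tau$, it is the empirical law of one period. The learner knows $k,B,\rho,\tau,T$ and a tolerance $\epsilon\in(0,B]$. It does not know the laws $\mu_t$.

For $u\in\mathbb R^A$ and $\eta\ge0$, define

$$\delta_a(u)=\max_{i\ne a}u_i-u_a,\qquad \Delta_a^\eta(u)=\max\{|\delta_a(u)|,\eta\},\qquad D(u)=\min_a\Delta^\epsilon_a(u).$$

We write $\bar\Delta_a(x)=\Delta_a^\epsilon(f(x))$ for the true gap, floored at $\epsilon$.

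### 3.1 Problem Statement

The simple regret of arm $a$ at $x$ is $R_a(x)=\max_i f_i(x)-f_a(x)$. A policy $\Omega$ is *correct* if $R_{\Omega(x)}(x)<\epsilon$ for every $x\in\mathcal X$. We want to return a correct policy after $T$ steps, with failure probability exponentially small in $T$. Such a guarantee covers the whole exploitation phase, however its contexts are generated.

We also allow an algorithm to abstain. We call an algorithm *certifying* if it rarely returns an incorrect policy on any instance, including instances that are too hard for its budget.

## 4 Algorithm

Let $Z\subset\mathcal X$ be a maximal set whose features are at pairwise distance at least $\epsilon/(4B)$. By compactness $Z$ is finite. Every $x$ has a representative $z(x)\in Z$ with $\|\phi(x)-\phi(z(x))\|<\epsilon/(4B)$.

A *table* is a map $m:Z\to\mathbb R^A$. Its *greedy policy* sends $x$ to a maximizer of $m_a(z(x))$.

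Write $\mathbf K$ for a Gram matrix and set

$$I_T=\sup_{x_1,\dots,x_T}\ln\det(I+\mathbf K),\qquad L=\lceil\log_2(6B/\epsilon)\rceil,$$

$$b_0=\max\{128,\ 2I_T,\ \tau B^2/\rho^2,\ 8\ln(3A|Z|)\}.$$

We always have $b_0=o(T)$ (Appendix A). If $\dim\mathcal H=d^*$, then $I_T\le d^*\ln(1+T)$ and $|Z|\le(1+8B/\epsilon)^{d^*}$.

### 4.1 Estimating Expected Rewards

Given a data set $\{(x_s,y_s)\}$, our estimate is the minimum-norm minimizer of $\sum_s(g(x_s)-y_s)^2$ over $\|g\|\le B$. For a *level* $b>0$, define

$$\lambda=\frac{b\rho^2}{B^2},\qquad V=\lambda I+\sum_s\phi(x_s)\phi(x_s)^\top,\qquad w^b(x)=\rho\sqrt b\,\|\phi(x)\|_{V^{-1}}.$$

The *width* $w^b(x)$ is $B$ times the usual kernel posterior standard deviation. Since $w^b(x)^2=B^2\langle\phi(x),\lambda V^{-1}\phi(x)\rangle$, it is continuous and nondecreasing in $b$. It does not increase when data are added. The estimate itself does not depend on $b$.

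**Theorem 4.1** (Abbasi-Yadkori, 2013, Corollary 3.5; Whitehouse et al., 2023, Theorem 1). *Let $(\psi_t)$ be a predictable sequence in a separable Hilbert space. Let $(\xi_t)$ be adapted, and conditionally centered and $\sigma$-sub-Gaussian. Fix $\lambda>0$ and $\delta\in(0,1)$, and let $V=\lambda I+\sum_{t\le n}\psi_t\psi_t^\top$. With probability at least $1-\delta$,*

$$\Big\|\sum_{t\le n}\xi_t\psi_t\Big\|_{V^{-1}}^2\le\sigma^2\big(\ln\det(V/\lambda)+2\ln(1/\delta)\big).$$

**Lemma 4.2** (Confidence bound). *Fix $b\ge b_0$ and $q\ge1$. Suppose a data set is collected over at most $T$ steps, with $y_s=f_a(x_s)+\xi_s$. Suppose the inclusion of each step is decided before $\xi_s$ is drawn, and that $\xi_s$ is conditionally centered and $\sqrt q\rho$-sub-Gaussian. With probability at least $1-e^{-b/4}$, the estimate satisfies $|\hat f_a(x)-f_a(x)|\le3w^{qb}(x)$ for all $x$.*

### 4.2 Rewind-Gap Algorithm

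The basic subroutine receives a table $h$ of positive target widths. It assigns each arriving context to the arm whose unmet targets benefit most.

**Algorithm 1: Design$(h,n)$.** Start with an empty data set for each arm. Split the next $n$ steps into windows of length $\tau$, the last possibly shorter. Let $V_a$ and $w_a$ denote the operator and width of arm $a$ at level $b_0$.

1. At the start of each window, call $(z,a)\in Z\times[A]$ *open* if $w_a(z)>h_a(z)$. For each open pair compute
$$p_{z,a}=\frac{b_0h_a(z)^2}{w_a(z)^2},\qquad g_{z,a}=h_a(z)\frac{V_a^{-1}\phi(z)}{\|\phi(z)\|^2_{V_a^{-1}}}.$$
2. Throughout the window, pull
$$a_t\in\arg\max_a\sum_{z:\,(z,a)\text{ open}}e^{-p_{z,a}}\,\ell(g_{z,a}(x_t)).$$
3. After $n$ steps, return the table $Y$ of estimates and the widths $w_a(z)$.

The targets should be proportional to the gaps, which can be learned by halving a floor $\eta$ a total of $L$ times. Giving each halving $T/L$ steps would divide the exponent by $L$. We instead use many short blocks and keep their results on a stack. A block that fails to certify its own accuracy removes the top table. An unlucky block then costs only a constant number of blocks.

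**Algorithm 2: Rewind-Gap$(N,\gamma)$**, for $N\le T$ and $\gamma\le1/\tau$.

1. Set $M=\lfloor N\gamma/(7b_0)\rfloor$, and abstain if $M<4L$. Set $n=\lfloor N/M\rfloor$ and $\eta_j=\max\{6B2^{-j},\epsilon\}$. Start at depth $j=0$ with the table $m^0=0$.
2. Repeat the following block $M$ times.
   - Run Design$(h,n)$ with $h_a(z)=\Delta_a^{\eta_j}(m^j(z))/72$.
   - If $18w_a(z)\le\Delta_a^{\eta_{j+1}}(Y(z))$ for all $(z,a)$, *push*: set $m^{j+1}=Y$ and increase $j$ by one.
   - Otherwise *rewind*: replace $j$ by $\max\{j-1,0\}$.
3. If $j<3M/4$, abstain. Otherwise return the greedy policy of the entrywise median of $m^L,\dots,m^j$.

The parameter $\gamma$ is the only instance-dependent input. To remove it, we find the context that looks hardest and measure the gap there reliably. This either locates $\gamma$ within a factor $Q$, defined below, or ensures that the pilot estimate was already good enough. Put

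$$Q=A^2(1+B^2/\rho^2),\qquad J=\lceil\log_2Q\rceil,\qquad N=\lfloor T/(3J)\rfloor.$$

Suprema below are over $b>0$, with $\sup\emptyset=0$.

**Algorithm 3: Adaptive Rewind-Gap.**

1. *Pilot.* Pull uniformly random arms for $N$ steps. For each $a$, regress $A\mathbf 1\{a_t=a\}r_t$ on all $N$ contexts. Let $\tilde m$ be the resulting table and $W^b$ the common width. Choose $\hat z\in Z$ minimizing
$$b(z)=\sup\{b:\ 18W^b(z)\le D(\tilde m(z))\}.$$
2. *Halving at $\hat z$.* Start from $S=[A]$. While $|S|\ge2$, pull uniformly from $S$ for $N$ steps, estimate $f_a(\hat z)$ for $a\in S$ from these new data, and keep the $\lceil|S|/2\rceil$ arms with the largest estimates. Let $v_a$ be the last estimate computed for arm $a$. Set
$$\hat b=\sup\{b:\ 50W^b(\hat z)\le D(v)\}.$$
3. *Certification.* For $i=0,\dots,J$, run Rewind-Gap$(N,\gamma_i)$ with $\gamma_i=2^{-i}\min\{12\hat b/N,1/\tau\}$. Return the first policy obtained. If all runs abstain, return the greedy policy of $\tilde m$.

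This takes at most $(2J+2)N\le T$ steps.

### 4.3 Comparison of Rewind-Gap and Contextual-Gap

Contextual-Gap pulls one of two arms that contend for best at the current context. Design may pull an arm that is poor at $x_t$, because the observation is informative about a context where that arm is competitive. Its analysis needs no eigenvalue condition on the contexts assigned to each arm. This matters because such a condition on the whole sequence need not survive a context-dependent assignment.

Several ingredients have earlier sources. The exponential potential follows the online allocation method of Devanur et al. (2019), and Degenne et al. (2019) used online learning to realize pure exploration designs. Backtracking against unreliable steps is due to Feige et al. (1994). Step 2 of Algorithm 3 is Sequential Halving (Karnin et al., 2013). Step 3 follows Balagopalan et al. (2026), who try about $\log_2T$ confidence levels. Our first two steps reduce that number to $J+1$.

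## 5 Learning Theoretic Analysis

Call a pair $(a,g)\in[A]\times\mathcal H$ *$r$-relevant* if $\|g\|\le r$ and $g(z)\ge\bar\Delta_a(z)/100$ for some $z\in\mathcal X$. Such a $g$ is a perturbation of arm $a$ that is comparable to its gap somewhere. For a law $\mu$ on $\mathcal X$, define

$$\Gamma^r(f,\mu)=\sup_\pi\ \inf_{(a,g)\ r\text{-relevant}}\ \int\pi_a(x)\,\ell(g(x))\,d\mu(x),\qquad \Gamma=\Gamma^B.$$

Here $\pi$ ranges over measurable maps from $\mathcal X$ to distributions on $[A]$, and $\inf\emptyset=\infty$. This is a max-min design value in the tradition of Chernoff (1959), Fiez et al. (2019) and Li et al. (2022). The truncation in $\ell$ is inactive when $\tau B^2\le\rho^2$.

Our only assumption on the contexts is the following, where $0<\gamma\le1/\tau$.

**C$(\gamma)$.** Almost surely, $\Gamma(f,\mu_t)\ge\gamma$ for all $t\le T-\tau+1$.

The best allocation $\pi$ may change with $t$, and the learner never has to compute it.

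The first lemma shows that it suffices to estimate each arm to a fraction of its own gap.

**Lemma 5.1** (Stability of gaps).

*(a) Let $\theta\le1$. If $|u_a-v_a|\le\theta\Delta_a^\eta(u)$ for all $a$, then for all $a$,*

$$|\Delta_a^\eta(u)-\Delta_a^\eta(v)|\le|\delta_a(u)-\delta_a(v)|\le2\theta\Delta_a^\eta(u).$$

*(b) If $|m_a(z)-f_a(z)|\le\bar\Delta_a(z)/4$ on $Z\times[A]$, then the greedy policy of $m$ is correct.*

The second lemma shows that the widths reach their targets at the rate $\gamma$.

**Lemma 5.2** (Upper bound on the widths). *Assume C$(\gamma)$, and condition on the history before a block of $n$ steps.*

*(a) If $h_a(z)\ge\bar\Delta_a(z)/100$ for all pairs, then Design$(h,n)$ ends with an open pair with probability at most $2A|Z|e^{b_0-n\gamma/3}$.*

*(b) Fix $z$, $h>0$, $b\ge b_0$ and integers $1\le j\le s$. Suppose at least $j$ arms satisfy $\bar\Delta_a(z)\le100h$. If each step is included in a data set with probability $1/s$, using fresh randomness, then*

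$$\mathbb P(w^b(z)>h)\le2e^{b-n\gamma j/(3s)}.$$

We can now bound the simple regret.

**Theorem 5.3** (Main theorem). *Let $0<\gamma\le1/\tau$, $N\le T$ and $N\gamma\ge28b_0L$. Then Rewind-Gap$(N,\gamma)$ has the following properties.*

*(a) For every instance and every context process, it returns an incorrect policy with probability at most $e^{-N\gamma/1000}$.*

*(b) Under C$(\gamma)$,*

$$\mathbb P\big(\text{it returns a policy }\Omega\text{ with }R_{\Omega(x)}(x)<\epsilon\text{ for all }x\in\mathcal X\big)\ge1-e^{-N\gamma/1000}.$$

*Both statements also hold conditionally on any history that precedes the run.*

Since $b_0=o(T)$, the choice $N=T$ is allowed for all large $T$ and gives the exponent $\gamma/1000$.

**Theorem 5.4** (Unknown hardness). *Let $N=\lfloor T/(3J)\rfloor$. For every $\gamma$ such that C$(\gamma)$ holds and $N\gamma\ge56b_0L$, Adaptive Rewind-Gap returns a correct policy with probability at least*

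$$1-4Je^{-N\gamma/2000}.$$

*If $B\le\rho$, then $J\le2\log_2A+2$, so the exponent is of order $\gamma/\ln A$.*

**Theorem 5.5** (Lower bounds). *Let $\tau B^2\le\rho^2$. Let the contexts be i.i.d. with law $\mu$, and let the noise be independent $\mathcal N(0,\rho^2)$. Put $C=4\cdot10^5$.*

*(a) Fix any kernel, any $\mu$, and any $f$ with $\max_a\|f_a\|\le B/2$. If an algorithm returns a policy with probability at least $1/2$ under $f$, then*

$$\sup_{f'}\mathbb P_{f'}(\text{it returns an incorrect policy})\ge\tfrac1{16}\exp\big(-CT\,\Gamma^{B/600}(f,\mu)\big).$$

*The supremum is over instances that differ from $f$ in one arm.*

*(b) Let $\mathcal X$ be a single point, $k=1$ and $\epsilon\le B/A$. Every algorithm fails to return a correct policy on some instance $f$ with probability at least $\frac1{16}\exp(-CT\,\Gamma(f,\mu)/\ln A)$.*

With $\gamma=\Gamma(f,\mu)$, Rewind-Gap answers under $f$ and errs on any instance with probability at most $e^{-T\Gamma(f,\mu)/1000}$. Part (a) shows that no certifying algorithm does better at $f$, apart from absolute constants in the exponent and the radius. Proposition 6.1(b) gives a condition under which the radius is immaterial. Part (b) is the argument of Carpentier and Locatelli (2016), included to show that the factor $\ln A$ in Theorem 5.4 is needed.

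## 6 Examples and Discussion

The hardness used by Deshmukh et al. (2018) is

$$H_\epsilon=\sum_aH_{a,\epsilon}^{-2},\qquad H_{a,\epsilon}=\inf_x\max\Big\{\frac{|\delta_a(f(x))|+\epsilon}2,\ \epsilon\Big\}\le\inf_x\bar\Delta_a(x).$$

**Proposition 6.1.** *Write $\Gamma=\Gamma(f,\mu)$. In (b)–(d), assume $\tau B^2\le\rho^2$.*

*(a) If $\mathcal H$ is finite-dimensional and $\int\phi\phi^\top d\mu\succeq\lambda_xI$, then*

$$\Gamma\ge\frac{\lambda_x}{\tau A+10^4\rho^2H_\epsilon}.$$

*(b) In the setting of (a), if $r\le B$ and $\Gamma<\lambda_xr^2/(2A\rho^2)$, then $\Gamma\le\Gamma^r\le2\Gamma$.*

*(c) If $\mathcal X$ is finite and $k(x,y)=\mathbf 1\{x=y\}$, then*

$$\frac1\Gamma=10^4\rho^2\max_x\frac1{\mu(x)}\sum_a\bar\Delta_a(x)^{-2}.$$

*(d) Let $\mathcal X=[0,1]^d$, and suppose $\|\phi(x)-\phi(y)\|\le\kappa\|x-y\|_\infty^\alpha$ with $\kappa\ge1$ and $0<\alpha\le1$. If $\mu$ has density at least $p$, then*

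$$\frac1\Gamma\le C_{d,\alpha}\frac{\rho^2(\kappa B)^{d/\alpha}}p\ \sup_x\sum_a\bar\Delta_a(x)^{-2-d/\alpha}.$$

### 6.1 Finite-Rank Kernels

Assumption A III of Deshmukh et al. (2018) places the features in a $d^*$-dimensional subspace and bounds their conditional second moment there from below by $\lambda_x$. They condition on past contexts. This agrees with our $\mu_t$ for $\tau=1$ whenever the contexts evolve independently of the actions and the noise. Restricting to that subspace, Proposition 6.1(a) then gives C$(\gamma)$ with

$$\gamma=\frac{\lambda_x}{A+10^4\rho^2H_\epsilon}.$$

Their theorem bounds the failure probability at one context by $A(T-AN_\lambda)e^{-\beta^2}+A\delta$. There $\beta^2\le\lambda_xT/(32\rho^2H_\epsilon)+O(1)$, and each arm needs a burn-in of $N_\lambda\ge256\lambda_x^{-2}\ln(1/\delta)-O(1)$ pulls. Their exponent is therefore at most

$$\min\Big\{\frac{\lambda_x}{32\rho^2H_\epsilon},\ \frac{\lambda_x^2}{256A}\Big\}.$$

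Since $\lambda_x\le1$, our exponent is at least an absolute constant times theirs, given the same prior knowledge.

The gain can be of order $A$. Take $\tau=B=\rho=1$, $\epsilon\le A^{-1/2}$, and $A/2$ equally likely contexts with the kernel in (c). At context $x$, give arms $2x-1$ and $2x$ mean one, and all other arms mean zero. Then $\lambda_x/H_\epsilon=2\epsilon^2/A^2$, whereas $\Gamma\asymp\epsilon^2/A$. Even Algorithm 3, which is told nothing about the hardness, gains a factor of order $A/\ln A$.

If two arms tie for best at some $z$ with $\phi(z)\ne0$, then $\Gamma=O(\epsilon^2)$, as a multiple of $\phi(z)$ shows. Part (b) then applies for all small $\epsilon$, so Theorems 5.3 and 5.5(a) match up to one absolute constant.

### 6.2 Infinite-Rank Kernels and Periodic Contexts

Part (d) covers Gaussian and Matérn kernels on a cube, for which no positive $\lambda_x$ exists. Deterministic contexts of period $\tau$ also violate A III when $d^*\ge2$, since their conditional second moment has rank at most one. Part (a) applies to the average over one period, and the period enters its denominator only through the additive term $\tau A$.

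## 7 Conclusion

The design value $\Gamma$ gives an error exponent for uniform simple regret with any continuous kernel and with dependent contexts. It is optimal for certifying algorithms in the sense of Theorem 5.5(a). At bounded signal-to-noise ratio, not knowing it costs a factor of order $\ln A$ in the worst case.

Some limitations remain. Our absolute constants are much larger than those of Deshmukh et al. (2018). In their setting with $B\le\rho$, our minimum budget exceeds theirs by logarithmic factors. The computation is polynomial in $T$, $A$ and $|Z|$, but $|Z|$ can be exponential in the dimension. The lower bounds assume $\tau B^2\le\rho^2$.

## References

- Abbasi-Yadkori, Y. (2013). *Online Learning for Linearly Parametrized Control Problems.* PhD thesis, University of Alberta.
- Audibert, J.-Y., Bubeck, S., and Munos, R. (2010). Best arm identification in multi-armed bandits. *COLT*.
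- Balagopalan, K., Li, Y., Zhao, Y., Nguyen, T., Daitche, A., Nassif, H., and Jun, K.-S. (2026). Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972.
- Brunskill, E., Karmarkar, I., and Li, Z. (2026). Active learning for stochastic contextual linear bandits. arXiv:2605.24803.
- Cakmak, S., Gao, S., and Zhou, E. (2022). Contextual ranking and selection with Gaussian processes. arXiv:2201.07782.
- Carpentier, A. and Locatelli, A. (2016). Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*.
- Chernoff, H. (1959). Sequential design of experiments. *Annals of Mathematical Statistics*, 30.
- Degenne, R., Koolen, W. M., and Ménard, P. (2019). Non-asymptotic pure exploration by solving games. *NeurIPS*.
- Deshmukh, A. A., Sharma, S., Cutler, J. W., Moldwin, M., and Scott, C. (2018). Simple regret minimization for contextual bandits. arXiv:1810.07371.
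- Devanur, N. R., Jain, K., Sivan, B., and Wilkens, C. A. (2019). Near optimal online algorithms and fast approximation algorithms for resource allocation problems. *Journal of the ACM*, 66.
- Feige, U., Raghavan, P., Peleg, D., and Upfal, E. (1994). Computing with noisy information. *SIAM Journal on Computing*, 23.
- Fiez, T., Jain, L., Jamieson, K., and Ratliff, L. (2019). Sequential experimental design for transductive linear bandits. *NeurIPS*.
- Gabillon, V., Ghavamzadeh, M., and Lazaric, A. (2012). Best arm identification: A unified approach to fixed budget and fixed confidence. *NeurIPS*.
- Gao, S., Du, J., and Chen, C.-H. (2019). Selecting the optimal system design under covariates. *IEEE CASE*.
- Guan, M. Y. and Jiang, H. (2018). Nonparametric stochastic contextual bandits. *AAAI*.
- Karnin, Z., Koren, T., and Somekh, O. (2013). Almost optimal exploration in multi-armed bandits. *ICML*.
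- Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 17.
- Krishnamurthy, S. K., Zhan, R., Athey, S., and Brunskill, E. (2023). Proportional response: Contextual bandits for simple and cumulative regret minimization. arXiv:2307.02108.
- Li, Z., Ratliff, L., Nassif, H., Jamieson, K., and Jain, L. (2022). Instance-optimal PAC algorithms for contextual bandits. *NeurIPS*.
- Shahverdikondori, M., Etesami, J., and Kiyavash, N. (2026). Active context selection improves simple regret in contextual bandits. arXiv:2605.20040.
- Whitehouse, J., Wu, Z. S., and Ramdas, A. (2023). On the sublinear regret of GP-UCB. arXiv:2307.07539.
- Zanette, A., Dong, K., Lee, J., and Brunskill, E. (2021). Design of experiments for stochastic contextual linear bandits. *NeurIPS*.

## A Confidence Bounds and Gaps

### A.1 Proof of Lemma 4.2

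Take $\lambda=qb\rho^2/B^2\ge1$, so that $\ln\det(V/\lambda)\le I_T\le b/2$. Apply Theorem 4.1 with $\delta=e^{-b/4}$, taking $\psi_s=\phi(x_s)$ on included steps and $\psi_s=0$ otherwise. With probability at least $1-\delta$,

$$\Big\|\sum_s\xi_s\psi_s\Big\|_{V^{-1}}^2\le q\rho^2b=\lambda B^2.$$

Let $g=\hat f_a-f_a$, so that $\|g\|\le2B$. First-order optimality of $\hat f_a$ over the ball gives $\sum_sg(x_s)^2\le\sum_s\xi_sg(x_s)$, with sums over the data set. Therefore

$$\|g\|_V^2\le\sqrt\lambda B\,\|g\|_V+4\lambda B^2,$$

which implies $\|g\|_V\le3\sqrt\lambda B$. By Cauchy–Schwarz, $|g(x)|\le3\sqrt\lambda B\|\phi(x)\|_{V^{-1}}=3w^{qb}(x)$. ∎

### A.2 Growth of $b_0$

Fix $\nu>0$. The compact set $\phi(\mathcal X)$ lies within distance $\nu$ of a subspace of some finite dimension $n_\nu$. Projecting onto this subspace and its complement splits each $T\times T$ Gram matrix into positive semidefinite parts $\mathbf K'+\mathbf K''$. The first has rank at most $n_\nu$ and norm at most $T$. The second has trace at most $T\nu^2$. By concavity of $\ln\det$,

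$$I_T\le n_\nu\ln(1+T)+T\nu^2.$$

Since $\nu$ is arbitrary, $I_T=o(T)$ and hence $b_0=o(T)$.

### A.3 Proof of Lemma 5.1

(a) Fix $a$ and let $U=\max_{i\ne a}u_i$. We claim that for $i\ne a$,

$$\Delta_i^\eta(u)\le\Delta_a^\eta(u)+U-u_i.\tag{1}$$

If $i$ is not the unique maximizer of $u$, then $|\delta_i(u)|=\max_lu_l-u_i\le|\delta_a(u)|+U-u_i$. If it is, then $|\delta_i(u)|\le u_i-u_a=|\delta_a(u)|$. As $U-u_i\ge0$, both cases give (1).

By (1) and $\theta\le1$, every $i\ne a$ has $v_i\le U+\theta\Delta_a^\eta(u)$. An index attaining $U$ has $v_i\ge U-\theta\Delta_a^\eta(u)$. Adding the error in coordinate $a$ gives $|\delta_a(u)-\delta_a(v)|\le2\theta\Delta_a^\eta(u)$. The other inequality holds because $y\mapsto\max\{|y|,\eta\}$ is 1-Lipschitz.

(b) Let $z=z(x)$, and let $a$ maximize $m(z)$. Then $\delta_a(m(z))\le0$, so (a) gives

$$\delta_a(f(z))\le\tfrac12\max\{|\delta_a(f(z))|,\epsilon\}.$$

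Thus $R_a(z)\le\epsilon/2$. Every arm satisfies $|f_i(x)-f_i(z)|<\epsilon/4$, so $R_a(x)<\epsilon$. ∎

## B Upper Bound on the Widths

We prove Lemma 5.2, beginning with one target and one window.

Fix a level $b\ge b_0$, so that $\lambda\ge\tau$. Consider a data set with operator $V$ and a target $h<w^b(z)$. Put

$$\sigma^2=\|\phi(z)\|_{V^{-1}}^2,\qquad p=\frac{bh^2}{w^b(z)^2}=\frac{h^2}{\rho^2\sigma^2}<b,\qquad g=\frac{hV^{-1}\phi(z)}{\sigma^2}.$$

Since $\lambda\|g\|^2\le\|g\|_V^2=\rho^2p<\lambda B^2$, we have

$$g(z)=h,\qquad\|g\|\le B.\tag{2}$$

Now add a set $E$ of at most $\tau$ steps to the data. Let $\Psi$ have columns $\phi(x_s)$ for $s\in E$, and put $c=\Psi^\top V^{-1}\phi(z)$. We have $\|\Psi^\top V^{-1}\Psi\|\le\tau/\lambda\le1$. The Woodbury identity therefore gives

$$\sigma^2-\sigma_{\rm new}^2=c^\top(I+\Psi^\top V^{-1}\Psi)^{-1}c\ge\|c\|^2/2.$$

Because $g(x_s)=hc_s/\sigma^2$ and $\sigma_{\rm new}\le\sigma$,

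$$p_{\rm new}-p\ge\frac{h^2\|c\|^2}{2\rho^2\sigma^4}\ge\frac12\sum_{s\in E}\ell(g(x_s)).$$

The last sum is at most one, and $e^{-y/2}\le1-y/3$ on $[0,1]$. Hence

$$e^{-p_{\rm new}}\le e^{-p}\Big(1-\frac13\sum_{s\in E}\ell(g(x_s))\Big).\tag{3}$$

**Part (a).** Let $\Phi=\sum_{(z,a)\text{ open}}e^{-p_{z,a}}$. Initially $\Phi\le A|Z|$. Closed pairs stay closed, and $\Phi$ never increases.

Consider a complete window starting at time $t$. Let $F_a(x)$ be the score that Design assigns to arm $a$ at context $x$ in this window. By (3), $\Phi$ falls by at least

$$\frac13\sum_{s=t}^{t+\tau-1}\max_aF_a(x_s).$$

By (2) and the hypothesis on $h$, each $(a,g_{z,a})$ with $(z,a)$ open is $B$-relevant. So for every allocation $\pi$,

$$\int\max_aF_a\,d\mu_t\ge\sum_{(z,a)\text{ open}}e^{-p_{z,a}}\int\pi_a\ell(g_{z,a})\,d\mu_t\ge\Phi\inf_{(a,g)\ B\text{-relevant}}\int\pi_a\ell(g)\,d\mu_t.$$

Taking the supremum over $\pi$ bounds the left side below by $\gamma\Phi$. Thus $\mathbb E[\Phi_{\rm new}\mid\mathcal F_{t-1}]\le(1-\tau\gamma/3)\Phi$.

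There are $\lfloor n/\tau\rfloor$ complete windows and $\tau\gamma\le1$. At the end of the block, therefore, $\mathbb E\Phi\le2A|Z|e^{-n\gamma/3}$. An open pair forces $\Phi>e^{-b_0}$, and Markov's inequality proves (a).

**Part (b).** While $w^b(z)>h$, the function $g$ in (2) is $B$-relevant for each of $j$ arms. Under any allocation, one of these arms has $\int\pi_a\ell(g)\,d\mu_t\le j^{-1}\int\ell(g)\,d\mu_t$. So C$(\gamma)$ implies $\int\ell(g)\,d\mu_t\ge j\gamma$.

Take $\Phi=e^{-p}$ while $w^b(z)>h$, and $\Phi=0$ afterwards. By (3), each complete window multiplies $\Phi$ by at most $1-\tau\gamma j/(3s)$ in conditional expectation. We conclude as in (a). ∎

## C Simple Regret Analysis

### C.1 Proof of Theorem 5.3

Call a table $m$ *$\eta$-accurate* if $|m_a(z)-f_a(z)|\le\Delta_a^\eta(m(z))/6$ for all pairs. By Lemma 5.1(a), such a table satisfies

$$\tfrac34\Delta_a^\eta(f(z))\le\Delta_a^\eta(m(z))\le\tfrac32\Delta_a^\eta(f(z)),\qquad|m_a(z)-f_a(z)|\le\tfrac14\Delta_a^\eta(f(z)).\tag{4}$$

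A table at depth $j$ is called *accurate* if it is $\eta_j$-accurate. The root is accurate, because $|f_a|\le B=\eta_0/6$.

Call a block *misleading* if $|Y_a(z)-f_a(z)|>3w_a(z)$ for some pair. Call it *faulty* if it is misleading, or if it starts from an accurate top table and ends with an open pair. By the push rule, only a misleading block can push an inaccurate table.

**Step 1: few blocks are faulty.** Condition on the history before a block. By Lemma 4.2, the block is misleading with probability at most $Ae^{-b_0/4}\le e^{-b_0/8}$. This needs no assumption on the contexts.

Now assume C$(\gamma)$. If the top table is accurate, (4) gives $h_a(z)\ge\bar\Delta_a(z)/96$. Also $n\ge7b_0/\gamma-1\ge6b_0/\gamma$. By Lemma 5.2(a), the block is faulty with conditional probability at most

$$Ae^{-b_0/4}+2A|Z|e^{-b_0}\le3A|Z|e^{-b_0/4}\le e^{-b_0/8}.$$

Suppose $M$ successive events each have conditional probability at most $e^{-b_0/8}$. By a union bound over subsets, at least $M/8$ of them occur with probability at most

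$$2^Me^{-b_0M/64}\le e^{-b_0M/128}\le e^{-N\gamma/1000}.\tag{5}$$

Here we used $b_0\ge128$. We also used $M\ge4L\ge12$, which gives $M\ge\frac{12}{13}N\gamma/(7b_0)$.

**Step 2: proof of (a).** Suppose fewer than $M/8$ blocks are misleading and the algorithm returns a policy. The median is taken over at least $3M/4-L+1>M/2$ tables, all with floor $\epsilon$. More than half of them are accurate. By (4), each entry of the median is within $\bar\Delta_a(z)/4$ of $f_a(z)$. Lemma 5.1(b) shows that the policy is correct, and (5) proves (a).

**Step 3: a non-faulty block with an accurate top table pushes.** Let the depth be $j$ and write $\eta'=\eta_{j+1}$. No pair ends open, and $\eta_j\le2\eta'$. So (4) gives

$$w_a(z)\le h_a(z)\le\Delta_a^{\eta'}(f(z))/24.$$

The block is not misleading, so $|Y_a(z)-f_a(z)|\le\Delta_a^{\eta'}(f(z))/8$. Lemma 5.1(a) now yields

$$\Delta_a^{\eta'}(Y(z))\ge\tfrac34\Delta_a^{\eta'}(f(z))\ge18w_a(z),$$

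which is the push condition.

**Step 4: proof of (b).** Let $F$ be the number of faulty blocks. By Step 3, a rewinding block is either faulty or removes an inaccurate table. Each inaccurate table was pushed by a faulty block and is removed at most once. So the number of rewinds is at most the number of faulty rewinding blocks plus the number of faulty pushing blocks, which is $F$.

The final depth is therefore at least $M-2F$. If $F<M/8$, the algorithm returns a policy, and Step 2 shows that it is correct. Apply (5). ∎

### C.2 Proof of Theorem 5.4

Put $b_*=N\gamma/12\ge b_0$. This level appears only in the analysis.

**Step 1: a good event.** The noise in the pilot regression for arm $a$ is

$$A\mathbf 1\{a_t=a\}\zeta_t+(A\mathbf 1\{a_t=a\}-1)f_a(x_t).$$

Given $\mathcal F_{t-1}$ and $x_t$, it is centered. Conditioning on $a_t$ and then applying Hoeffding's lemma shows that its variance proxy is at most $A^2(\rho^2+B^2/4)\le Q\rho^2$.

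For a halving round with $s$ arms, let $G_s$ be the $(\lceil s/2\rceil+1)$-th smallest of $\bar\Delta_1(\hat z),\dots,\bar\Delta_A(\hat z)$. Let $\mathcal E$ be the event that all of the following hold.

- (i) $W^{b_*}(z)\le D(f(z))/100$ for all $z\in Z$.
- (ii) $|\tilde m_a(z)-f_a(z)|\le3W^{Qb_*}(z)$ for all pairs.
- (iii) In each halving round, with $s$ arms, every estimate has error at most $3G_s/100$.

For (i), use Lemma 5.2(b) with $j=s=1$. For (ii), use Lemma 4.2 with $q=Q$. For (iii), condition on the earlier history. Then use Lemma 5.2(b) with $j=\lceil s/2\rceil+1\le s$ and $h=G_s/100$, and Lemma 4.2 with $q=1$. There are at most $J$ halving rounds, so

$$\mathbb P(\mathcal E^c)\le2|Z|e^{-3b_*}+Ae^{-b_*/4}+AJ(2e^{-b_*}+e^{-b_*/4})\le6JA|Z|e^{-b_*/4}\le2Je^{-N\gamma/96}.$$

In Steps 2 and 3 we work on $\mathcal E$.

**Step 2: halving estimates every gap at $\hat z$.** In this step all means and gaps are evaluated at $\hat z$.

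Suppose arm $a$ is dropped in a round with $s$ arms. Together with the retained arms it forms a set of $\lceil s/2\rceil+1\ge2$ arms. Let $i$ have the smallest true mean in this set. Every member has gap at most $\bar\Delta_i$, so $G_s\le\bar\Delta_i$.

The estimate of $i$ is at least that of $a$, so $f_i\ge f_a-6G_s/100$. Since $i$ is not the unique best arm,

$$G_s\le\bar\Delta_i\le\bar\Delta_a+6G_s/100.$$

Therefore $|v_a-f_a|\le3\bar\Delta_a/94\le\bar\Delta_a/30$.

The final survivor obeys the same bound. Indeed, the last round has $s=2$, and $G_2=\min_a\bar\Delta_a$ because the two best arms have equal gaps.

Write $D_*=D(f(\hat z))$. Lemma 5.1(a) gives

$$\tfrac{14}{15}D_*\le D(v)\le\tfrac{16}{15}D_*.\tag{6}$$

**Step 3: either $b_*\le\hat b\le Qb_*$, or the pilot policy is correct.** By (i) and (6), $50W^{b_*}(\hat z)\le D(v)$. So $\hat b\ge b_*$.

Suppose that $\hat b>Qb_*$. Then

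$$W^{Qb_*}(\hat z)\le D(v)/50\le D_*/45.$$

By (ii), the pilot errors at $\hat z$ are at most $D_*/15$. Lemma 5.1(a) gives

$$D(\tilde m(\hat z))\ge\tfrac{13}{15}D_*\ge18W^{Qb_*}(\hat z),$$

so $b(\hat z)\ge Qb_*$.

Since $\hat z$ minimizes $b(\cdot)$, we have $b(z)\ge Qb_*$ for every $z\in Z$. Continuity and monotonicity of the widths give $18W^{Qb_*}(z)\le D(\tilde m(z))$. By (ii), $\tilde m$ is $\epsilon$-accurate. Its greedy policy is correct by (4) and Lemma 5.1(b).

**Step 4: the certification runs.** Condition on a history of the first two stages that lies in $\mathcal E$. Then $\gamma_0\ge\gamma$.

If $\gamma_J\le\gamma$, some run has $\gamma_i\in(\gamma/2,\gamma]$. Theorem 5.3(b) applies to that run, and Theorem 5.3(a) applies to all earlier runs. The output is therefore correct except with probability $(J+1)e^{-N\gamma/2000}$.

If $\gamma_J>\gamma$, then $\hat b>2^Jb_*\ge Qb_*$, so the pilot policy is correct. By Theorem 5.3(a), the probability that any run returns an incorrect policy obeys the same bound.

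Adding $\mathbb P(\mathcal E^c)$ gives a failure probability of at most $4Je^{-N\gamma/2000}$. ∎

## D Lower Bounds

We prove Theorem 5.5 by the usual change of measure (see Kaufmann et al., 2016). For any event $E$, data processing gives $\mathrm{KL}(P,P')\ge P(E)\ln(1/P'(E))-\ln2$. Hence

$$P(E)\ge\tfrac14\quad\Longrightarrow\quad P'(E)\ge\tfrac1{16}e^{-4\mathrm{KL}(P,P')}.\tag{7}$$

**Part (a).** Let $\pi_a(x)=T^{-1}\sum_t\mathbb P_f(a_t=a\mid x_t=x)$. Fix a $(B/600)$-relevant pair $(a,g)$ and a context $z$ with $300g(z)\ge3\bar\Delta_a(z)$.

Let $f^\pm$ be obtained from $f$ by replacing $f_a$ with $f_a\pm300g$. Both are instances. Under $f^+$, every arm other than $a$ has regret at least $2\epsilon$ at $z$. Under $f^-$, arm $a$ has regret at least $2\epsilon$ there. Since $\ell(g)=g^2/\rho^2$, the chain rule gives

$$\mathrm{KL}(\mathbb P_f,\mathbb P_{f^\pm})=45000\,T\int\pi_a\ell(g)\,d\mu.$$

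Under $f$, the algorithm returns a policy with $\Omega(z)\ne a$ with probability at least $1/4$, or one with $\Omega(z)=a$ with probability at least $1/4$. The first event is an error under $f^+$, and the second is an error under $f^-$.

Apply (7) and take the supremum over relevant pairs. The infimum of the integral over these pairs is at most $\Gamma^{B/600}(f,\mu)$, which proves (a).

**Part (b).** Let $f^1$ have mean $0$ on arm 1 and mean $-aB/A$ on each arm $a\ge2$. For $j\ge2$, obtain $f^j$ by reversing the sign of arm $j$. All gaps exceed $\epsilon$.

Under $f^j$, arm $a$ has gap at least $\max\{a,j\}B/A$. The inverse squared gaps thus sum to at most $2A^2/(jB^2)$. By Proposition 6.1(c),

$$\Gamma(f^j,\mu)\ge\frac{jB^2}{2\cdot10^4\rho^2A^2}.$$

Since $\sum_{j=2}^A1/j\ge\frac12\ln A$, some arm $j\ge2$ has at most $2T/(j\ln A)$ expected pulls under $f^1$. For this $j$,

$$\mathrm{KL}(\mathbb P_{f^1},\mathbb P_{f^j})\le\frac{4TjB^2}{\rho^2A^2\ln A}\le\frac{8\cdot10^4\,T\,\Gamma(f^j,\mu)}{\ln A}.$$

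If arm 1 is recommended with probability at least $1/4$ under $f^1$, then (7) gives the claim for $f^j$. Otherwise the claim holds for $f^1$. ∎

## E Proof of Proposition 6.1

(a) A relevant pair $(a,g)$ has $\|g\|\ge H_{a,\epsilon}/100$. Since $|g(x)|\le\|g\|$, we have $\ell(g(x))\ge g(x)^2/(\rho^2+\tau\|g\|^2)$. Hence

$$\int\ell(g)\,d\mu\ge\frac{\lambda_x}{\tau+10^4\rho^2H_{a,\epsilon}^{-2}}.$$

Take $\pi_a$ constant in $x$ and proportional to this denominator.

(b) The inequality $\Gamma\le\Gamma^r$ is immediate. For the other, average any allocation with the uniform one. Pairs with $\|g\|\le r$ keep at least half of their integral. Pairs with $\|g\|>r$ have integral at least $\lambda_xr^2/(2A\rho^2)$. So

$$\Gamma\ge\min\{\Gamma^r/2,\ \lambda_xr^2/(2A\rho^2)\},$$

and the hypothesis forces $\Gamma\ge\Gamma^r/2$.

(c) The infimum is attained among the functions $g=\bar\Delta_a(x)\mathbf 1_{\{x\}}/100$, whose norms are at most $B$. Therefore

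$$\Gamma=\sup_\pi\min_{x,a}\frac{\mu(x)\pi_a(x)\bar\Delta_a(x)^2}{10^4\rho^2}.$$

The supremum is attained at $\pi_a(x)\propto\bar\Delta_a(x)^{-2}$.

(d) Let $\Sigma=\sup_x\sum_a\bar\Delta_a(x)^{-2-d/\alpha}$, and take $\pi_a(x)\propto\bar\Delta_a(x)^{-2-d/\alpha}$. Let $(a,g)$ be $B$-relevant at $z$, and write $\Delta=\bar\Delta_a(z)\le2B$. Set $u=(\Delta/(200\kappa B))^{1/\alpha}\le1$.

The set $\{x\in\mathcal X:\|x-z\|_\infty\le u\}$ has measure at least $pu^d$ under $\mu$. On this set, $g\ge\Delta/200$ and $\bar\Delta_a\le2\Delta$. Consequently

$$\int\pi_a\ell(g)\,d\mu\ge pu^d\cdot\frac{(2\Delta)^{-2-d/\alpha}}\Sigma\cdot\frac{\Delta^2}{200^2\rho^2}=\frac{p}{400^{2+d/\alpha}\rho^2(\kappa B)^{d/\alpha}\,\Sigma}.$$

This proves (d) with $C_{d,\alpha}=400^{2+d/\alpha}$. ∎
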